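# Optimal Horizons for the Categorization Problem of Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Gao, Liu and Gui sort the state pairs of a Boolean control network (BCN) into four categories, according to whether the sets of reachable and unreachable time steps are finite. Their criterion inspects a full period of the reachable time steps, which can be doubly exponential in the number $n$ of state variables. We prove a quantitative criterion that needs far fewer steps. After a transient of $2\cdot4^n$ steps, every window of length at least $2^{cn(n+b)}$, with $c$ an absolute constant, gives the density of the reachable time steps to within $2^{-b}$. Such a window also exposes every imprimitive pair whose unreachable time steps have density at least $2^{-b}$. For large $n$ and all $b\ge n$, the optimal window length for estimating the density is $2^{\Theta(b+\min\{nb,\sqrt{n2^n}\})}$. For a BCN given by Boolean circuits, it follows that the density can be approximated to within $2^{-b}$ in space polynomial in $b$ and the input size. In contrast, we show that recognizing the primitive category exactly is coNEXP-complete.

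## I. Introduction

Boolean networks go back to Kauffman's work on gene regulation [1], and adding external inputs turns them into Boolean control networks (BCNs). The semi-tensor product [2] represents a BCN with $n$ state variables by a matrix acting on its $N=2^n$ states. This has led to matrix tests for controllability [3] and for controllability in exactly $k$ steps [4].

Zhu, Gao, Liu and Gui [5] studied the set of all $k$ for which one given state can be steered to another in exactly $k$ steps. They call the pair *unreachable* if this set is empty, *transient* if it is finite and nonempty, *primitive* if it is cofinite, and *imprimitive* otherwise. Their main theorem attaches a modulus and a set of residues to the pair, and separates the last two categories by asking whether every residue occurs. The modulus can be as large as $2^{\Omega(\sqrt{nN})}$.

The same sets arise as the languages of unary nondeterministic automata. There, the periodic structure is Chrobak's normal form [6], [7], and universality is coNP-complete [8]. Czerwiński et al. [9] decide inclusion, and hence primitivity, in time $2^{O((N\log N)^{1/3})}$. Their algorithm works on the transition graph, and it does not shorten the stretch of time that must be observed before an imprimitive pair looks different from a primitive one. To our knowledge, the best previous bound on that stretch is a full period.

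In this paper we ask two questions. How many consecutive time steps reveal the long-run behavior of a pair? How hard is it to find the category from the update functions? Theorem 2 addresses the first question. For accuracy $2^{-b}$ it replaces the period by $N^{O(n+b)}$, and for large $n$ and $b\ge n$ it determines the optimal estimation horizon up to a constant factor in the exponent. At accuracy $1/N$, for instance, the answer is $N^{\Theta(\log N)}$. Theorem 3 answers the second question for all four categories.

There are two reasons to want a quantitative criterion. First, an imprimitive pair may fail at half of all times or at a doubly exponentially small fraction of them, and the category does not distinguish these cases. Second, Theorem 3 shows that no exact criterion can be evaluated in polynomial space unless PSPACE = NEXP, whereas the quantitative one can.

Our upper bound is a statement about unions of residue classes with arbitrary moduli. For prime moduli, statements of this kind are forms of the fundamental lemma of sieve theory [10]. Helfgott and Radziwiłł [11] give an inclusion–exclusion sieve for square-free composite moduli. We instead adapt Bazzi's theorem on DNF formulas [12], following Razborov's proof [13]. The new ingredient is a Fourier tail bound in terms of denominators (Lemma 4). Its proof uses a random map from the Boolean cube, an idea that Blais, O'Donnell and Wimmer [14] applied to product spaces. Our map also accounts for the sizes of the primes and for prime powers.

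Section II states the problem and collects known results. Section III contains the theorems and their proofs. Section IV gives an example, and Section V concludes.

We use the following notation: $[a,b]$ – the set of integers from $a$ to $b$; $\log$ – the binary logarithm; $\mathbb Z_Q$ – the integers modulo $Q$; $e(x):=e^{2\pi\mathrm ix}$; $\mathbf 1_A$ – the indicator of $A$; $\mathbb E g$ – the mean of $g$; $\|g\|_2^2:=\mathbb E|g|^2$. All implied constants are absolute.

## II. Problem Formulation and Backgrounds

### A. Problem formulation

A BCN with $n\ge1$ state variables and $m$ inputs is a system
$$x_k(t+1)=f_k\big(x_1(t),\dots,x_n(t);u_1(t),\dots,u_m(t)\big),\qquad k\in[1,n],\tag{1}$$
where the $f_k$ are Boolean functions. We number its $N=2^n$ states by $1,\dots,N$.

For a pair of states $(i,j)$, let $\rho(i,j)$ be the set of integers $t\ge1$ such that some control sequence steers (1) from $i$ to $j$ in exactly $t$ steps. These are the *reachable time steps*. The other positive integers are the *unreachable time steps*. As in [5], we put $\mathcal C_{ji}=0,1,2,3$ when the pair is unreachable, transient, primitive, imprimitive, respectively.

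**Definition 1 (Windows and density).** A *window* is a finite nonempty set $W$ of consecutive integers with $\min W\ge2N^2$. Put
$$d_{ij}(W):=\frac{|\rho(i,j)\cap W|}{|W|},\qquad d_{ij}:=\lim_{T\to\infty}\frac{|\rho(i,j)\cap[1,T]|}{T}.$$

The limit exists by Lemma 1 below.

**Problem 1.** For integers $n,b\ge1$, determine the following two numbers, where all BCNs with $n$ state variables and all pairs of states are allowed.

1. The *estimation horizon* $H(n,b)$ is the least $H$ such that $|d_{ij}(W)-d_{ij}|\le2^{-b}$ for every window with $|W|\ge H$.
2. The *detection horizon* $H^*(n,b)$ is the least $H$ such that, whenever $d_{ij}\le1-2^{-b}$, every window with $|W|\ge H$ contains an unreachable time step.

### B. Backgrounds

*1) Directed graphs.* The state transition digraph of (1) has an edge $i\to j$ when some input moves $i$ to $j$. Thus $\rho(i,j)$ is the set of positive lengths of walks from $i$ to $j$. Call a strongly connected component *cyclic* if it contains a cycle. Its *index of imprimitivity* is the greatest common divisor of its cycle lengths. This equals the greatest common divisor of the lengths of the closed walks through any one of its nodes [15, Sec. 3.4].

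The next lemma is a version of Chrobak's normal form [6], [7]. We include a proof to justify the threshold $2N^2$.

**Lemma 1.** *For each pair $(i,j)$ there are nonempty sets $A_1,\dots,A_K\subseteq\mathbb Z$, with $K\ge0$, having periods $\eta_1,\dots,\eta_K$ that satisfy $\sum_k\eta_k\le N$, such that $\rho(i,j)$ and $A:=\bigcup_kA_k$ agree on all $t\ge2N^2$.*

*Proof.* Let $X_1,\dots,X_K$ be the cyclic components met by walks from $i$ to $j$, and let $\eta_k\le|X_k|$ be their indices. Let $A_k$ consist of the integers congruent modulo $\eta_k$ to the length of a walk from $i$ to $j$ that meets $X_k$. A walk of length at least $N$ repeats a node, so every reachable $t\ge N$ lies in $A$.

Conversely, let $t\in A_k$ with $t\ge2N^2$. Take a walk witnessing $t\in A_k$, a node $v\in X_k$ on it, and a cycle through $v$ of length $\ell\le N$. Modulo $\ell$, the lengths of the closed walks at $v$ form the subgroup $\eta_k\mathbb Z_\ell$. Inserting a suitable closed walk therefore gives a walk from $i$ through $v$ to $j$ of length congruent to $t$ modulo $\ell$.

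Choose a shortest such walk and split it at a visit to $v$. Within either part, the pair (node, time modulo $\ell$) cannot repeat. The walk thus has length less than $2N\ell\le t$, and adding copies of the cycle makes its length exactly $t$. ∎

Let $P_{ij}$ be the least period of $A$. It divides $\operatorname{lcm}(\eta_1,\dots,\eta_K)$, which is at most $2^N$. By Landau's theorem [16], positive integers with sum at most $N$ have least common multiple at most $\exp((1+o(1))\sqrt{N\ln N})$. Hence
$$\log P_{ij}=O(\sqrt{nN}).\tag{2}$$

*2) Fourier expansions.* A function $g$ on $\mathbb Z_Q$ can be written as $g(t)=\sum_\theta\hat g(\theta)e(\theta t)$, where $\theta$ runs over the multiples of $1/Q$ modulo $1$. Let $\operatorname{den}\theta$ be the denominator of $\theta$ in lowest terms. We say that $g$ has *level* at most $D$ if $\hat g(\theta)=0$ whenever $\operatorname{den}\theta>D$. A function of period $\eta$ has level at most $\eta$. The level of a sum is at most the largest level of a summand, and the level of a product is at most the product of the levels.

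For a function $F$ on a Boolean cube and a set $S$ of coordinates, put $\chi_S(z)=(-1)^{\sum_{s\in S}z_s}$ and $\hat F(S)=\mathbb E\,F\chi_S$. A DNF of width at most $w$ is a disjunction of conjunctions of at most $w$ literals each. We need the following consequence of Håstad's switching lemma, which goes back to Linial, Mansour and Nisan [17] and Mansour [18].

**Lemma 2** ([19, Thm. 4.22]). *There is a constant $c_0$ such that, for $w\ge1$ and $0<\tau\le1/2$, every $\{0,1\}$-valued $F$ computed by a DNF of width at most $w$ satisfies*
$$\sum_{|S|>c_0w\log(1/\tau)}\hat F(S)^2\le\tau .$$

*3) Complexity.* NEXP is the class of problems decidable in nondeterministic time $2^{\mathrm{poly}}$, and coNEXP consists of their complements. An instance of Succinct 3SAT is a circuit that maps each $\gamma\in\{0,1\}^\ell$ to a clause of at most three literals over the variables $y_1,\dots,y_{2^\ell}$. The question is whether these clauses can be satisfied simultaneously.

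**Theorem 1** ([20], [21, Ch. 20]). *Succinct 3SAT is NEXP-complete under polynomial-time many-one reductions.*

## III. Main Results

### A. Main theorem

**Theorem 2.** *There is an absolute constant $c$ such that items 1–3 hold for every BCN (1), every pair $(i,j)$ and every integer $b\ge1$.*

1. *$\mathcal C_{ji}=0$ if and only if $\rho(i,j)\cap[1,N]=\emptyset$. For any window $W$ of length $N$, we have $\mathcal C_{ji}\le1$ if and only if $d_{ij}(W)=0$. Moreover, $\mathcal C_{ji}=2$ if and only if $d_{ij}=1$, and $\mathcal C_{ji}=3$ if and only if $0<d_{ij}<1$.*

2. *Every window with $|W|\ge\min\{2^bP_{ij},\,N^{c(n+b)}\}$ satisfies $|d_{ij}(W)-d_{ij}|\le2^{-b}$.*

3. *If $\mathcal C_{ji}=2$, no window contains an unreachable time step. If $d_{ij}\le1-2^{-b}$, every window with $|W|\ge\min\{P_{ij},\,N^{c(n+b)}\}$ contains one.*

4. *For all sufficiently large $n$ and all integers $b\ge n$,*
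$$\log H(n,b)=\Theta\big(b+\min\{nb,\sqrt{nN}\}\big),$$
$$\Omega\Big(\min\Big\{\frac{nb}{\log b},\sqrt{nN}\Big\}\Big)\le\log H^*(n,b)\le O\big(\min\{nb,\sqrt{nN}\}\big).$$
*The lower bounds hold already for BCNs with one input.*

Item 1 and the bounds involving $P_{ij}$ amount to the full-period criterion of [5, Thm. 3]. What is new is the bound $N^{c(n+b)}$, which does not depend on the period, together with the lower bounds. We prove the elementary assertions now and the rest in the next subsection.

*Proof of Theorem 2, part I.* A shortest walk of positive length from $i$ to $j$ has length at most $N$, which gives the first claim of item 1. Now apply Lemma 1. If $K=0$, then $\rho(i,j)$ is finite, it misses every window, and $d_{ij}=0$. If $K\ge1$, then $A$ contains a residue class of modulus at most $N$. In that case $\rho(i,j)$ meets every window of length $N$, and $d_{ij}\ge1/N$. Finally, the periodic set $A$ has density $1$ exactly when $A=\mathbb Z$, which is exactly when $\rho(i,j)$ is cofinite. This proves item 1 and the first sentence of item 3.

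A window consists of full periods and fewer than $P_{ij}$ further integers, so $|d_{ij}(W)-d_{ij}|\le P_{ij}/|W|$. If $d_{ij}<1$, each full period contains an unreachable time step. This proves the bounds involving $P_{ij}$ in items 2 and 3. ∎

### B. Analysis and proof of Theorem 2

We first record a converse to Lemma 1, which we need for the lower bounds.

**Lemma 3.** *Let $A_1,\dots,A_K\subseteq\mathbb Z$, with $K\ge1$, have periods $\eta_k$ satisfying $K+2+\sum_k\eta_k\le N$. Then some BCN with $n$ state variables and one input has a pair whose reachable time steps agree with $\bigcup_kA_k$ on all $t>K$.*

*Proof.* Use states $s_1,\dots,s_K$, states $(k,r)$ with $r\in\mathbb Z_{\eta_k}$, and two states called *goal* and *dead*.

Input $0$ moves $s_k$ to $s_{k+1}$ for $k<K$, and it moves $(k,r)$ to $(k,r+1)$. Input $1$ moves $s_k$ to $(k,\,k\bmod\eta_k)$, and it moves $(k,r)$ to *goal* if $r+1\in A_k$. All other transitions, including those from unused states, lead to *dead*.

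A trajectory from $s_1$ that is at $(k,r)$ at time $t$ has $r\equiv t\pmod{\eta_k}$. So *goal* can be reached at time $t$ exactly when $t>k$ and $t\in A_k$ for some $k$. ∎

The next lemma shows that a union of sets with small periods has little Fourier mass at large denominators, however large its own period is.

**Lemma 4.** *Let $q\ge2$ and $0<\tau\le1/2$. Let $A\subseteq\mathbb Z_Q$ be a union of sets, each of which has a period that divides $Q$ and is at most $q$. Then $g=\mathbf 1_A$ satisfies*
$$\sum_{\operatorname{den}\theta>D}|\hat g(\theta)|^2\le2\tau,\qquad D:=q^{4c_0\log(1/\tau)} .$$
*The same bound holds for $1-g$.*

*Proof.* Write $Q=\prod_pp^{a_p}$. For every prime $p\mid Q$ and every $r\in[1,a_p]$, introduce a block $z_{p,r}$ of $\lceil\log p\rceil$ Boolean coordinates. For $\eta\mid Q$, let $I(\eta)$ be the set of coordinates in the blocks $z_{p,r}$ with $p^r\mid\eta$. Then
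$$\log\eta\le|I(\eta)|\le2\log\eta.\tag{3}$$

Choose functions $\varphi_{p,r}(z_{p,1},\dots,z_{p,r})$ at random, with all their values independent and uniform in $[0,p-1]$. By the Chinese remainder theorem, the congruences
$$\Phi(z)\equiv\sum_{r=1}^{a_p}\varphi_{p,r}(z_{p,1},\dots,z_{p,r})\,p^{r-1}\pmod{p^{a_p}}$$
define a map $\Phi$ from the cube to $\mathbb Z_Q$. The residue of $\Phi(z)$ modulo $\eta$ depends only on the coordinates in $I(\eta)$. By (3), for every choice of $\Phi$ the function $F:=g\circ\Phi$ is a disjunction of functions of at most $w:=2\log q$ coordinates each. It is therefore computed by a DNF of width at most $w$.

Fix two points $z,z'$ of the cube. Let $r_p\in[0,a_p]$ be maximal such that they agree on the blocks $z_{p,1},\dots,z_{p,r_p}$, and put $\lambda=\prod_pp^{r_p}$. Thus $z$ and $z'$ agree on $I(\eta)$ if and only if $\eta\mid\lambda$.

For $r\le r_p$, the function $\varphi_{p,r}$ takes the same uniform value at $z$ and $z'$. For $r>r_p$ its arguments differ, so the two values are independent and uniform. Hence $(\Phi(z),\Phi(z'))$ is distributed as $(X,X+Y)$, where $X$ is uniform in $\mathbb Z_Q$ and $Y$ is independent of $X$ and uniform in $\lambda\mathbb Z_Q$. The mean of $e(\theta Y)$ is $1$ if $\operatorname{den}\theta$ divides $\lambda$, and $0$ otherwise. Writing $I_\theta:=I(\operatorname{den}\theta)$, we obtain
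$$\mathbb E_\Phi\,F(z)F(z')=\sum_\theta|\hat g(\theta)|^2\;\mathbf 1[z\text{ and }z'\text{ agree on }I_\theta].$$
Multiply by $\chi_S(z)\chi_S(z')$ and average over independent uniform $z,z'$. This gives
$$\mathbb E_\Phi\,\hat F(S)^2=\sum_\theta|\hat g(\theta)|^2\;2^{-|I_\theta|}\;\mathbf 1[S\subseteq I_\theta].\tag{4}$$

Put $\kappa=c_0w\log(1/\tau)$, so that $D=2^{2\kappa}$. If $\operatorname{den}\theta>D$, then $|I_\theta|>2\kappa$ by (3), so at least half of the subsets of $I_\theta$ have more than $\kappa$ elements. Summing (4) over $|S|>\kappa$ and applying Lemma 2 for each $\Phi$ yields
$$\frac12\sum_{\operatorname{den}\theta>D}|\hat g(\theta)|^2\le\mathbb E_\Phi\sum_{|S|>\kappa}\hat F(S)^2\le\tau .$$
At nonzero frequencies, the coefficients of $1-g$ and $g$ differ only in sign. ∎

A mean-square bound over a whole period does not by itself control a particular short interval. For that we need pointwise bounds from both sides, which the construction of Bazzi and Razborov [12], [13] provides.

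**Proposition 1.** *There is an absolute constant $c_1$ with the following property. Let $K\ge1$, $q\ge2$ and $0<\varepsilon\le1/2$. Let $A=A_1\cup\dots\cup A_K\subseteq\mathbb Z$, where each $A_k$ has a period at most $q$. Then on every set $W$ of at least $q^{c_1\log(K/\varepsilon)}$ consecutive integers, the proportion of elements of $A$ is within $\varepsilon$ of the density of $A$.*

*Proof.* Work on $\mathbb Z_Q$, where $Q$ is a common multiple of the periods. Put
$$T_k=\mathbf 1_{A_k},\qquad g_k=\prod_{l<k}(1-T_l),\qquad g=1-\mathbf 1_A=1-\sum_kT_kg_k .$$
Let $\tau=\varepsilon/(4K^3)$, and let $D$ be as in Lemma 4. Obtain $\tilde g_k$ from $g_k$ by deleting all Fourier terms with denominator greater than $D$. Then $\tilde g_k$ is real, and $\|g_k-\tilde g_k\|_2^2\le2\tau$ by Lemma 4. Define
$$\psi=1-\sum_kT_k\tilde g_k,\qquad U=\psi^2,\qquad V=\Big(1-\sum_kT_k\Big)\psi^2 .$$
The triangle inequality gives $\|\psi-g\|_2^2\le2K^2\tau$.

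Where $g=1$, all $T_k$ vanish, so $\psi=U=V=1$. Where $g=0$, we have $1\le\sum_kT_k\le K$. It follows that, at every point,
$$V\le g\le U\qquad\text{and}\qquad U-V\le K(\psi-g)^2 .$$
Hence
$$\mathbb E(U-V)\le2K^3\tau=\varepsilon/2.\tag{5}$$
In particular $\mathbb E|U|\le2$ and $\mathbb E|V|\le2$, so all Fourier coefficients of $U$ and $V$ have absolute value at most $2$.

Both $U$ and $V$ have level at most $\Lambda:=q^3D^2$. There are at most $\Lambda^2$ nonzero frequencies with denominator at most $\Lambda$, and each of them satisfies
$$\Big|\sum_{t\in W}e(\theta t)\Big|\le\frac1{|\sin\pi\theta|}\le\frac\Lambda2 .$$
So the averages of $U$ and $V$ over $W$ differ from $\mathbb EU$ and $\mathbb EV$ by at most $\Lambda^3/|W|$. If $|W|\ge2\Lambda^3/\varepsilon$, then (5) and $V\le g\le U$ show that the average of $g$ over $W$ is within $\varepsilon$ of $\mathbb Eg$.

Finally, $\log q\ge1$ and $\log(K/\varepsilon)\ge1$, so $\log(1/\tau)\le5\log(K/\varepsilon)$ and
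$$\log(2\Lambda^3/\varepsilon)\le(11+120c_0)\,\log q\,\log(K/\varepsilon).$$
We may thus take $c_1=11+120c_0$. ∎

We now complete the proof of the main theorem. The lower bounds rest on a linear relation among the residues of $t$. Fourier computations similar to the one below occur in the study of leakage from additive secret sharing [22].

*Proof of Theorem 2, part II.*

(*Upper bounds.*) The case $K=0$ of Lemma 1 is trivial. Otherwise, apply Proposition 1 with $q=N$, $K\le N$ and $\varepsilon=2^{-b-1}$. Take $c=\lceil2c_1\rceil$. Then every window of length at least $N^{c(n+b)}$ satisfies $|d_{ij}(W)-d_{ij}|\le2^{-b-1}$, which completes item 2. If also $d_{ij}\le1-2^{-b}$, then $d_{ij}(W)<1$, which completes item 3. The upper bounds in item 4 follow from items 2 and 3, the estimate (2), and $b\ge n$.

(*A family of networks.*) Let $K_0=\lfloor\frac14\sqrt{N/n}\rfloor$. For large $n$, the prime number theorem gives at least $K_0$ odd primes between $\sqrt{nN}$ and $2\sqrt{nN}$. Take $K\le K_0$ of them, say $p_1,\dots,p_K$, and put
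$$Q=p_1\cdots p_K\ge N^{K/2}.$$
Let $a_k$ be the inverse of $Q/p_k$ modulo $p_k$, and let $r_k(t)\in[0,p_k-1]$ be the residue of $a_kt$. Since $\sum_ka_kQ/p_k\equiv1\pmod Q$, we have
$$\frac tQ\equiv\sum_{k=1}^K\frac{r_k(t)}{p_k}\pmod1.\tag{6}$$
For uniform $t\in\mathbb Z_Q$, the residues $r_k(t)$ are independent and uniform.

For large $n$ we have $K+2+\sum_kp_k\le K_0+2+N/2\le N$. So, for any sets $B_k\subseteq[0,p_k-1]$, Lemma 3 gives a single-input BCN and a pair whose unreachable time steps $t>K$ have the indicator
$$g(t)=\prod_{k=1}^K\mathbf 1[r_k(t)\in B_k].$$

(*Lower bound for $H$.*) Take $K=\min\{\lfloor b/2\rfloor,K_0\}$, which is at least $2$ for large $n$, and take $B_k=[0,(p_k-1)/2]$. By (6) and independence,
$$|\hat g(1/Q)|=\prod_k\Big|\frac1{p_k}\sum_{r\in B_k}e(-r/p_k)\Big|=\prod_k\frac1{2p_k\sin(\pi/(2p_k))}\ge\pi^{-K}.$$
For $1\le L\le Q/2$, put $g_L(a)=\frac1L\sum_{s=0}^{L-1}g(a+s)$. Then
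$$\max_a|g_L(a)-\mathbb Eg|\ \ge\ |\hat g_L(1/Q)|=|\hat g(1/Q)|\,\frac{\sin(\pi L/Q)}{L\sin(\pi/Q)}\ \ge\ \frac2{\pi^{K+1}}\ >\ 4^{-K}\ \ge\ 2^{-b}.$$
By periodicity, the maximum is attained at some $a\ge2N^2$. Thus for every length $L\le Q/2$, some window of length $L$ has error greater than $2^{-b}$. Consequently
$$\log H(n,b)\ge nK/2-1=\Omega(\min\{nb,\sqrt{nN}\}).$$

Next, apply Lemma 3 to the set of even integers. A window of odd length $L$ then has error $1/(2L)$, and $L=2^{b-1}-1$ shows that $\log H(n,b)\ge b-1$. The two estimates together give the stated lower bound.

(*Lower bound for $H^*$.*) Take $K=\min\{\lfloor b/(2\log b)\rfloor,K_0\}$, which is at least $1$ for large $n$. Let $B_k$ consist of the integers $r$ with $p_k/(4K)<r\le p_k/(2K)$. Since $p_k\ge4K$, we have $|B_k|\ge p_k/(8K)$. For $b\ge8$ we also have $\log(8K)\le2\log b$, and therefore
$$1-d_{ij}=\mathbb Eg\ge(8K)^{-K}\ge2^{-b}.$$
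If $g(t)=1$, then by (6) the fractional part of $t/Q$ is greater than $1/4$ and at most $1/2$. So every $t>K$ whose residue modulo $Q$ is at most $Q/4$ is reachable. This gives a window of length greater than $Q/4$ with no unreachable time step. Hence $\log H^*(n,b)\ge nK/2-2$, as required. ∎

**Remark 1.** Suppose that $i'$ lies in the component of $i$, and $j'$ in the component of $j$. Then each of $\rho(i,j)$ and $\rho(i',j')$ contains a translate of the other, so $d_{i'j'}=d_{ij}$. The densities can therefore be stored in a matrix indexed by components, as the categories are in [5, Thm. 4].

### C. Connection of the categorization results to computational complexity

We now take the input to be the system (1) itself, with each $f_k$ given by a Boolean circuit, together with two states.

**Theorem 3.** *For inputs of this form, the following hold.*

1. *Given also $b\ge1$, the density $d_{ij}$ can be computed to within $2^{-b}$, deterministically, in space polynomial in $b$ and the input size. The same space suffices to find $\mathcal C_{ji}$ under the promise that $d_{ij}=1$ or $d_{ij}\le1-2^{-b}$.*
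2. *Deciding whether $\mathcal C_{ji}=0$ is PSPACE-complete, and so is deciding whether $\mathcal C_{ji}=1$.*
3. *Deciding whether $\mathcal C_{ji}=2$ is coNEXP-complete. Deciding whether $\mathcal C_{ji}=3$ is NEXP-complete.*

*The hardness results hold for $m=1$. They also hold for $m=2$ when every $f_k$ is the AND or the OR of at most two variables.*

Item 2 is standard and is included for comparison; see [23] for a related controllability problem. Item 3 carries the prime encoding of Stockmeyer and Meyer [8] into the succinct setting of [20]. Other NEXP-complete problems about Boolean networks are known [24], but they ask whether a network with a given interaction graph exists. Since NEXP ≠ P, item 3 rules out a polynomial-time algorithm unconditionally.

For the restriction to AND and OR we use the familiar dual-rail and layered simulations of circuits. What needs checking is that they preserve the category.

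**Lemma 5.** *Consider a single-input BCN given by circuits, and states $i\ne j$ such that the successor of $i$ does not depend on the input. In polynomial time one can construct a two-input BCN, each of whose update functions is the AND or the OR of at most two variables, and a pair of its states in the same category as $(i,j)$.*

*Proof.* We first remove negations. Keep a variable for the negation of each state variable, and let a second input $v$ stand for $\neg u$. De Morgan's laws give AND/OR circuits for all updates. Add two flags with the updates
$$\mathit{err}\leftarrow\mathit{err}\vee(u\wedge v),\qquad\mathit{ok}\leftarrow\mathit{ok}\wedge(u\vee v).$$
Let $\xi_0$ and $\xi_1$ encode $i$ and $j$, both with $\mathit{err}=0$ and $\mathit{ok}=1$. A control sequence from $\xi_0$ to $\xi_1$ must have $v=\neg u$ throughout, so this pair has the same set $\rho:=\rho(i,j)$. By hypothesis, fixing the first control to be $\omega:=(1,0)$ does not change this set.

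Next, list the gates in topological order. Let their number be $R-2$, and arrange new state variables in layers $0,\dots,R-1$ as follows.

- Layer $0$ holds a state $\xi$.
- Layer $1$ copies layer $0$ and the two inputs.
- Layer $k\ge2$ copies layer $k-1$ and has one more variable, which evaluates gate $k-1$ on layer $k-1$.
- Layer $0$ is updated by copying the circuit outputs from layer $R-1$.

Let $E_k(\xi)$ be the content that reaches layer $k$ when layer $0$ holds $\xi$ and the control $\omega$ is read. The initial state has $E_k(\xi_0)$ in every layer $k$, and the target has $E_k(\xi_1)$ in every layer $k$.

The contents of the layers circulate as $R$ copies of the monotone network. A copy reads the inputs only when it leaves layer $0$, so the copies are controlled independently. At time $t$, the copy that started in layer $k$ has completed $\lfloor(t+k)/R\rfloor$ steps. It matches the target exactly when its current state is $\xi_1$ and its pending control, if it has one, is $\omega$. After zero steps this fails, because $\xi_0\ne\xi_1$. After one or more steps the pending control can be chosen freely.

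Hence $t$ is reachable if and only if $\lfloor(t+k)/R\rfloor\in\rho$ for all $k\in[0,R-1]$. Equivalently, both $\lfloor t/R\rfloor$ and $\lceil t/R\rceil$ lie in $\rho$. In particular, $Rt$ is reachable if and only if $t\in\rho$. So the new set is empty, finite or cofinite exactly when $\rho$ is. ∎

*Proof of Theorem 3.*

(*Upper bounds.*) An edge of the transition digraph can be tested in polynomial space by trying all inputs. Whether $t\in\rho(i,j)$ can then be tested by Savitch's recursion on the middle state of a walk, in space polynomial in $\log t$ and the input size. The window of length $N^{c(n+b)}$ starting at $2N^2$ consists of integers with $O(n(n+b))$ bits. Scanning this window and the interval $[1,N]$, and applying Theorem 2, proves item 1 and the membership claims in item 2.

By Lemma 1, $\mathcal C_{ji}\ne2$ if and only if some $t\in[2N^2,2N^2+2^N]$ is unreachable. Such a $t$ has $O(N)$ bits. It can be guessed and then checked in exponential time by repeated Boolean squaring of the adjacency matrix. For $\mathcal C_{ji}=3$ we also verify $\mathcal C_{ji}\ge2$, using item 1 of Theorem 2. This proves the membership claims in item 3.

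(*Hardness in item 2.*) Let the BCN simulate a halting deterministic polynomial-space machine on a given word. It then moves to a state *goal* if the machine accepts, and to a state *dead* otherwise. Both of these states lead to *dead*. The pair formed by the initial state and *goal* is transient if the machine accepts, and unreachable otherwise.

(*Hardness in item 3.*) Take an instance of Succinct 3SAT. By adding a clause that consists of a fresh variable, and padding with copies of that clause, we may assume that some clause can be falsified.

Let $p_v$ be the $v$-th prime. For $v\le2^\ell$ it has $O(\ell)$ bits, and it can be found in polynomial space by trial division. With each time $t$ associate the assignment $\alpha_t$ that makes $y_v$ true exactly when $p_v\mid t$. By the Chinese remainder theorem, every assignment equals $\alpha_t$ for infinitely many $t$.

We build a single-input BCN that passes through three phases.

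- After one idle step, it stores the next $\ell$ inputs as a clause index $\gamma$.
- Ignoring the input, it simulates a deterministic polynomial-space machine that computes clause $\gamma$ and the primes of its variables. A binary clock counts all steps from time $0$. This phase ends by some time $T=2^{\mathrm{poly}}$ that does not depend on $\gamma$, so the clock needs only polynomially many bits. The last step of the phase uses the clock to initialize one register per prime with the current time modulo that prime.
- From then on, input $0$ increments each register modulo its prime. Input $1$ at time $t-1$ leads to *goal* if $\alpha_t$ falsifies clause $\gamma$, and to *dead* otherwise. This condition can be read from the registers.

Here *goal* and *dead* are two fixed states, and both lead to *dead*. A state has polynomially many bits and a single transition is computable in polynomial time. Circuits for the update functions can therefore be constructed in polynomial time.

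For $t>T+1$, the state *goal* is reachable at time $t$ if and only if $\alpha_t$ falsifies some clause. So there are infinitely many reachable time steps, and there are infinitely many unreachable ones exactly when the instance is satisfiable. The pair is thus imprimitive for satisfiable instances and primitive for unsatisfiable ones. Theorem 1 now gives both hardness claims for $m=1$.

Both constructions satisfy the hypotheses of Lemma 5, which gives the claims for $m=2$. ∎

## IV. Example

We illustrate the lower-bound construction for $H$ with the primes $3,5,7$. Here $Q=105$ and
$$\frac1{105}\equiv\frac23+\frac15+\frac17\pmod1 .$$
Take $B_k=[0,(p_k-1)/2]$. Lemma 3 uses $20$ states, so $n=5$ suffices. A time $t>3$ is unreachable exactly when
$$t\bmod3\in\{0,2\},\qquad t\bmod5\in\{0,1,2\},\qquad t\bmod7\in\{0,1,2,3\}.$$
Modulo $105$, these are the $24$ residues
$$0,2,15,17,21,30,35,36,42,45,50,51,56,57,65,66,71,72,77,80,86,87,92,101 .$$
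The pair is imprimitive, with $d_{ij}=81/105\approx0.771$.

The adjacent windows $[2136,2187]$ and $[2188,2239]$ both have length $52$. They contain $15$ and $8$ unreachable time steps, respectively, and so give the estimates $0.712$ and $0.846$. Although no cycle is longer than $7$, the frequency $1/105$ still biases windows that cover half of the period.

## V. Conclusions

We have strengthened the full-period criterion of [5] to a quantitative one. After $2N^2$ steps, any $N^{c(n+b)}$ consecutive time steps give the density of the reachable time steps to within $2^{-b}$. For large $n$ and $b\ge n$, the estimation horizon is determined up to a constant factor in the exponent. For networks given by circuits, exact recognition of primitive pairs is coNEXP-complete.

Two gaps remain. For $b<n$ our upper bound on the estimation horizon is $2^{O(n^2)}$, and we do not claim that it is optimal. For the detection horizon, the exponents in our upper and lower bounds differ by a factor of $O(\log b)$.
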